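# Model Counting of Queries with Comparisons: Exponential Hardness for Propositional Methods Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

On tuple-independent probabilistic databases, every union of conjunctive queries is either computable in polynomial time or #P-hard, and an algorithm tells which. Beame, Li, Roy and Suciu showed that DPLL-style model counters, run on the lineage of a query, do not follow this classification. They asked whether these counters obey some other general dichotomy between polynomial and exponential time.

We show that once queries may compare values with $<$, no effective classification identifies the exponential cases. We construct a computable family of unions of conjunctive queries with comparisons, over unary and binary relations, each of one of two kinds. Queries of the first kind have read-once branching programs constructible in time $2^{O(\log^3 N)}$ on all databases with $N$ tuples. Queries of the second kind are #P-hard and require decision-DNNFs of size $2^{\Omega(\sqrt N)}$. No algorithm distinguishes the two kinds. Hence exponential decision-DNNF size is an undecidable property of such queries, and so is #P-hardness unless all of #P is computable in quasi-polynomial time. We also give a query with comparisons whose negated lineage has worst-case decision-DNNF size $N^{\Theta(\log N)}$, unconditionally.

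## 1 Introduction

Weighted model counting asks for the probability that a Boolean formula is true when its variables are set independently. It is the basis of *grounded inference* in probabilistic databases: a fixed query and a database of independent tuples are translated into a Boolean formula, the *lineage*, which is passed to a model counter. *Lifted inference* works on the query expression instead.

A central goal for both approaches is to determine the cost of inference from the query alone. For unions of conjunctive queries (UCQs), Dalvi and Suciu [6] gave a decidable criterion that separates polynomial time from #P-hardness. Jha and Suciu [11] characterized the UCQs whose lineages have small ordered decision diagrams.

DPLL-style counters with caching and component analysis are studied through their traces, which are decision-DNNFs [10]. Beame, Li, Roy and Suciu [4] proved that these traces are exponentially large for some polynomial-time UCQs. They closed by asking for a general classification of queries into those on which such counters take polynomial time and those on which they take exponential time. Lower bounds have since reached stronger representations. Most recently, Mengel and Vinall-Smeeth [16] proved exponential d-DNNF lower bounds for all non-hierarchical self-join-free conjunctive queries.

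We study the classification problem for UCQs with order comparisons, written $\mathrm{UCQ}^<$. These are select-project-join-union queries with conditions such as `a.start < b.start`. Olteanu and Huang [17] identified tractable and hard classes of conjunctive queries with comparisons. We know of no earlier classification of the whole language, nor of an obstacle to one.

For full first-order logic, undecidability follows at once from Trakhtenbrot's theorem: conjoin a hard query with a sentence that may have no finite model. That argument is unavailable here. The language $\mathrm{UCQ}^<$ is monotone, and even equivalence of its queries is decidable by the method of Klug [13].

**Our Contributions.** We prove that it is undecidable whether the lineage of a $\mathrm{UCQ}^<$ requires exponential decision-DNNFs. Unless #P is computable in quasi-polynomial time, it is also undecidable whether the query is #P-hard (Theorem 3.1 and Corollary 3.2). The easy queries in our reduction take quasi-polynomial time. We do not settle whether polynomial time is a decidable property.

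We start from the chain queries $h_k$ studied in [4], in which $k$ binary relations connect two unary relations. We let a path of *control tuples* in the database determine the length of the chain. The query is then hard if the control paths can be arbitrarily long. Making this condition undecidable, while keeping the query easy when it fails, raises two difficulties.

First, a monotone query can forbid patterns of tuples but cannot require that any tuple exist. It cannot ask for an initial configuration or a complete grid. We arrange for every long control path to contain a large patch of a tiling of the hyperbolic plane, using only the tuples that make it a path.

Second, the control tuples are themselves uncertain, and checking the constraints on them could already be #P-hard. We view these tuples as intervals and forbid a fixed pattern of overlaps. We show that a read-once program can scan any database avoiding this pattern while remembering only polylogarithmically many tuples. The hyperbolic patches avoid the pattern.

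The overlap pattern also answers the question of [4] for $\mathrm{UCQ}^<$ directly. Its smallest instance is a query whose optimal trace has size $N^{\Theta(\log N)}$, which is neither polynomial nor exponential (Theorem 3.3).

Several ingredients have precedents.

- The hyperbolic tiling problem was proved undecidable by Kari [12] and Margenstern [14]. Forcing a hierarchy by local rules goes back to Robinson [19].
- The need to work without an initial configuration also arises in Datalog boundedness [9].
- An, Oh and Xue [2] proved that biclique-free outerstring graphs, which include biclique-free interval overlap graphs, have logarithmic treewidth. Sparse examples of unbounded treewidth appear in [2, 8].

The treewidth bound of [2] concerns one given graph. Our input may have large treewidth, and we must find separators for all of its biclique-free subinstances while reading each tuple once.

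**Roadmap.** Section 2 reviews the representations and cited results that we use. Section 3 states the main results. Section 4 develops the scanning procedure, Section 5 proves undecidability, and Section 6 proves the quasi-polynomial lower bound. Section 7 lists open questions.

## 2 Background

**Queries and lineages.** A $\mathrm{UCQ}^<$ is a finite disjunction of existentially quantified conjunctions of relational atoms and comparisons $x<y$. Every variable occurs in a relational atom. We use $\le$ and $\ne$ as abbreviations for disjunctions.

A database is a set of $N$ possible tuples with rational entries, called *values*. Each tuple is present independently with a given rational probability $p$, and its *odds* are $p/(1-p)$. The lineage has one variable per tuple and is true on the sets of tuples that satisfy the query. The query is always fixed, so constants in asymptotic notation may depend on it. Running times omit a factor polynomial in the bit length of the input.

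**Decision diagrams.** An *FBDD* is a binary decision diagram that tests each variable at most once on any path. A *decision-DNNF* may also contain AND-nodes whose two children mention disjoint sets of variables. A *DLDD* [4] further allows NOT-nodes, and OR-, XOR- and EQUIV-nodes with variable-disjoint children. For all three, the probability is computed with a linear number of arithmetic operations.

**DNNFs.** A *DNNF* is a circuit of binary AND- and OR-gates over literals and constants in which the children of each AND-gate mention disjoint variables. It is *smooth* if the children of each OR-gate mention the same variables and the root mentions all variables. Smoothing multiplies the size by $O(N)$, and fixing variables does not increase it. We use two standard transformations; see [7] for the operations in (b).

**Lemma 2.1.**

(a) If $\Phi$ has a DLDD of size $s$, then $\neg\Phi$ has a DNNF of size $O(s)$.

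(b) Let a satisfiable function of $N$ variables have a DNNF of size $s$. Give each variable a weight, and weigh a model by the sum over its true variables. Then the projection of the set of maximum-weight models onto any set of variables has a smooth DNNF of size $O(sN)$.

*Proof.* (a) For each node, build gates for its function and its negation. A decision node is a disjunction of two conjunctions, each of a literal and a child. Any other binary node is a disjunction of conjunctions of its possibly negated children. The same holds for their negations.

(b) Smooth the circuit and remove unsatisfiable gates. Maximum weights add at AND-gates, and the larger is taken at OR-gates. Delete the inputs of OR-gates that do not attain the maximum. Then replace the literals of the unwanted variables by true. ∎

**Independent sets.** We use two known lower bounds.

**Theorem 2.2.**

(a) [18] Counting the independent sets of a bipartite graph is #P-hard.

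(b) [1] For graphs of bounded degree and treewidth $w$, every DNNF whose models are the independent sets has size $2^{\Omega(w)}$.

Part (b) is stated in [1] for monotone CNFs. Complementing all variables gives this form.

**Tile systems.** A *tile system* $\tau=(T,E,E_0,E_1)$ is a finite set $T$ with three binary relations. A *$\tau$-tree of height $h$* assigns a tile $\theta(j,i)\in T$ to every pair with $0\le j\le h$ and $0\le i<2^j$, so that

$$(\theta(j,i),\theta(j,i+1))\in E,\qquad (\theta(j,i),\theta(j+1,2i+b))\in E_b\quad(b=0,1)$$

whenever the indices are in range. Call $\tau$ *unbounded* if it has trees of every height, and *bounded* otherwise.

**Theorem 2.3** (Kari [12]; see also [3, Theorem 1]). It is undecidable whether a tile system is unbounded.

Kari's theorem concerns labelings of the infinite binary tiling of the hyperbolic plane. That tiling contains our finite trees, with their horizontal edges, and each finite part of it embeds in one of them. The two formulations therefore agree by compactness. The bounded systems are recursively enumerable, so the unbounded ones are not.

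## 3 Main Results

### Undecidability of hardness

**Theorem 3.1 (Main Result).** From a tile system $\tau$ one can compute a $\mathrm{UCQ}^<$ $Q_\tau$, over unary and binary relations, with the following properties.

(a) If $\tau$ is bounded, then on every database with $N$ tuples, an FBDD for the lineage of $Q_\tau$, and hence its probability, can be computed in time $2^{O(\log^3N)}$.

(b) If $\tau$ is unbounded, then computing the probability of $Q_\tau$ is #P-hard. Moreover, there are databases with at most $N$ tuples on which every DNNF for the negated lineage, and every DLDD for the lineage, has size $2^{\Omega(\sqrt N)}$.

The upper bound uses the weakest representation of Section 2, while the lower bound covers all of them. The proof is in Section 5.

**Corollary 3.2.** The following sets of $\mathrm{UCQ}^<$ queries are not recursively enumerable, and in particular are undecidable.

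(a) The queries whose lineages require DLDDs of worst-case size $2^{N^{\Omega(1)}}$. The same holds for decision-DNNFs and for FBDDs.

(b) The #P-hard queries, provided that some #P function is not computable in quasi-polynomial time.

*Proof.* By Theorem 3.1, each set contains $Q_\tau$ exactly when $\tau$ is unbounded. For (b), a polynomial-time reduction from #P to a query of Theorem 3.1(a) would contradict the assumption. Now apply Theorem 2.3 and the remark after it. ∎

For plain UCQs, the #P-hard side of the dichotomy is recognized by a finite computation on the query [6]. With comparisons, under the assumption in (b), every sound and effective system of hardness proofs misses some #P-hard query.

### A query between polynomial and exponential size

View a tuple $a=(x_a,y_a)$ with $x_a<y_a$ as an interval. We say that $a$ *overlaps* $b$, written $a\to b$, if

$$x_a<x_b<y_a<y_b.$$

A *$t$-biclique* consists of $t$ distinct tuples, its *left side*, each overlapping each of $t$ distinct tuples, its *right side*. Let $G_t$ be the $\mathrm{UCQ}^<$ stating that a $t$-biclique is present. Thus $G_2$ is a fourfold self-join of one binary relation with a selection condition.

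**Theorem 3.3.** For fixed $t\ge2$, a decision-DNNF for the negated lineage of $G_t$ can be built in time $N^{O(\log N)}$. For $G_2$, there are databases with at most $N$ tuples on which every DNNF for the negated lineage has size $N^{\Omega(\log N)}$. Consequently, the worst-case DLDD size of the lineage of $G_2$ is $N^{\Theta(\log N)}$.

The upper bound is proved in Section 4 and the lower bound in Section 6. The last sentence follows by adding a NOT-node and by Lemma 2.1(a).

## 4 Quasi-polynomial Diagrams for the Queries $G_t$

Fix $t\ge2$ and $N$ possible intervals, which may come from several relations. In this section "biclique" means $t$-biclique.

We first give the endpoints distinct *positions* $1,\dots,2N$, in order of their values. To break ties, list the intervals by non-increasing length. At each value, place the right endpoints first, in reverse list order, and then the left endpoints, in list order. Intervals with a common left or right endpoint become nested, and intervals that only touch become disjoint. The relation $\to$ is therefore unchanged. We identify endpoints with their positions.

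A *cut* is a half-integer. For cuts $l\le r$, an interval $(x,y)$ *covers* $(l,r)$ if $x<l$ and $r<y$. It is *inside* $(l,r)$ if $l<x<y<r$. Put

$$L=\lceil\log_2 2N\rceil,\qquad P=2t(L+3).$$

**Definition 4.1.** A *frame* consists of the following data.

- A *window* $(u,v)$, where $u<v$ are cuts.
- At most $2L$ *marks*, which are pairs of cuts $(l,r)$ with $u<l\le r<v$. An interval is *free* if it is inside the window and covers no mark.
- A set $K$ of non-free intervals, each with an endpoint in the window. At most $P$ of them have exactly one endpoint there, and these endpoints are the *pins*. Every other member of $K$ is assigned to a mark that it covers, with at most $t$ assigned to each mark.
- A set $C$ of at most $2t$ intervals that cover the window.

The free intervals are those still to be read, while $K$ and $C$ record intervals known to be present. A frame is described by $O(\log N)$ cuts and intervals, so there are $N^{O(\log N)}$ frames. The *initial frame* has window $(\frac12,2N+\frac12)$, no marks, and $K=C=\emptyset$.

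In Section 4.1 we prove the following lemma.

**Lemma 4.2.** For every frame $F$ with $v-u\ge2$, one can build a decision tree on its free intervals in time $N^{O(\log N)}$. On every path, the set $Y$ of intervals tested and found present has size $O(\log N)$. Put $J=K\cup C\cup Y$. Every leaf at which $J$ has no biclique provides a cut $u<w<v$ and frames $F_1,F_2$, with windows $(u,w)$ and $(w,v)$, such that:

1. the free intervals of $F_1$ and $F_2$ are exactly the untested free intervals of $F$;
2. $K_i$ consists of the members of $K\cup Y$ with an endpoint in the window of $F_i$, and $C_i\subseteq J$;
3. for all sets $X_i$ of free intervals of $F_i$, the set $J\cup X_1\cup X_2$ has a biclique if and only if one of the two sets $K_i\cup C_i\cup X_i$ has one.

*Proof of the upper bound in Theorem 3.3.* For each frame, build a node that accepts a set $X$ of free intervals exactly when $K\cup C\cup X$ has no biclique. If $v-u=1$, there are no free intervals and the node is a constant. Otherwise use the tree of Lemma 4.2. A leaf is the 0-sink if $J$ has a biclique, and is otherwise the AND of the nodes for $F_1$ and $F_2$.

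Property 1 makes this a decision-DNNF, and property 3 gives correctness by induction on $v-u$. The node of the initial frame computes the negated lineage. ∎

For Section 5 we need a sequential version of this procedure.

**Lemma 4.3.** In time $2^{O(\log^3N)}$ one can build a deterministic acyclic program, the *scanner*, that tests each interval at most once. It either stops having found a biclique, or tests every interval and correctly reports that there is none. Each of its states determines a set of *live* values such that:

1. both values of every untested interval are live, and so is every endpoint value between them;
2. the live set never grows, and is empty when the scanner reports that there is no biclique;
3. only $O(\log^2N)$ live values occur in intervals found present so far.

*Proof.* Keep a stack of frames, starting with the initial frame. If the top window has length one, pop it. Otherwise run its decision tree. Stop if $J$ has a biclique. If it has none, replace the frame by $F_1$ and $F_2$, with the shorter window on top. Correctness follows from Lemma 4.2.

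Every window on the stack is at least as long as all those above it together. The stack therefore has $O(\log N)$ frames, and there are $2^{O(\log^3N)}$ states.

Call a value live if it is the value of a position in a window on the stack. Properties 1 and 2 are immediate. By induction, each interval found present that has an endpoint in such a window belongs to that frame's set $K$ or to the current set $Y$. These sets contain $O(\log^2N)$ intervals in total. Except for the first and last value of a window, every value occurring in it has all of its positions in it. This gives property 3. ∎

### 4.1 Proof of Lemma 4.2

All intervals examined below are inside $(u,v)$. To *examine* an interval, test it if it is free and not yet tested. A non-free interval counts as present exactly when it is in $K$.

**Few pins.** If there are fewer than $P$ pins, let $w=u+1$. Examine the interval starting at $u+\frac12$, if there is one. No other interval inside the window covers $(w,w)$.

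**Exactly $P$ pins.** Choose a cut $z$ with $P/2$ pins on each side. On at least one side of $z$, at most $L$ marks lie entirely on that side. Assume it is the left side; otherwise use the mirror image of what follows.

Set $r=z$, and choose $l>u$ so that $(l,r)$ contains exactly $2t-1$ pins. Examine all intervals covering $(l,r)$. Among those pins, either $t$ belong to intervals that leave the window on the right, or $t$ belong to intervals that enter it from the left. Any $t$ present intervals just examined would form a biclique with them. Stop if this happens.

While $r-l>1$, choose a cut $m$ that bisects $(l,r)$ as evenly as possible, and consider

$$\mathcal A=\{(x,y):x<l,\ m<y<r\},\qquad \mathcal B=\{(x,y):l<x<m,\ r<y\}.$$

The set $\mathcal A$ consists of the intervals that cover $(l,m)$ but not $(l,r)$. The set $\mathcal B$ consists of those that cover $(m,r)$ but not $(l,r)$. Every member of $\mathcal A$ overlaps every member of $\mathcal B$.

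Examine $\mathcal A$ in decreasing order of right endpoint, until it is exhausted or $t$ present intervals are found.

- If fewer than $t$ are found, replace $(l,r)$ by $(l,m)$.
- Otherwise let $y^*$ be the right endpoint of the $t$-th. Create the mark $(l,y^*-\frac12)$ and assign these $t$ intervals to it. Examine $\mathcal B$, stopping with a biclique as soon as $t$ of its members are found present. If that does not happen, replace $(l,r)$ by $(m,r)$.

There are at most $L$ rounds. After each, every interval covering $(l,r)$ has been examined, and the number of present ones has grown by at most $t-1$. When $r-l=1$, put $w=l$ and examine the at most one further interval covering $(w,w)$. In total, at most

$$(t-1)(L+1)+1\le t(L+1)$$

present intervals inside $(u,v)$ cover $(w,w)$.

Every path has $O(tL)$ positive answers and length at most $N$. The tree therefore has $N^{O(\log N)}$ nodes.

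**The two frames.** Give $F_i$ the old and new marks that lie strictly inside its window, and define $K_i$ by property 2. Among the members of $J$ that cover its window, put into $C_i$ the $t$ with the smallest right endpoints and the $t$ with the largest left endpoints. If there are fewer than $t$, take them all.

Every examined interval covers $(w,w)$ or a new mark. Conversely, every interval inside $(u,v)$ that covers $(w,w)$ or a new mark was examined. If an interval inside a child window covers a mark, that mark lies strictly inside the child window. This proves property 1. It also shows that the assignments of intervals to marks carry over.

It remains to bound the pins and marks. In the case of few pins, a child gains at most one pin and no marks. In the other case, each child has at most

$$P/2+(2t-1)+t(L+1)\le P$$

pins. Since $w<z$, the left child receives at most $L$ old marks and at most $L$ new ones. Every new mark starts at or before $w$, so the right child receives only old marks. Thus $F_1$ and $F_2$ are frames.

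**Property 3.** One direction holds because $K_i\cup C_i\subseteq J$. For the other, take a biclique in $J\cup X_1\cup X_2$. Since $J$ has none, it has a member $e\in X_i$ for some $i$. Assume that $e$ is on the left side; the other case is symmetric.

All members of a biclique contain a common point. Hence every member is in $K_i\cup X_i$, or is a member of $J$ covering the window of $F_i$. A covering member contains $e$, so it is also on the left side.

Every right-side member $b$ starts inside $e$. So for any interval $c$ covering the window, $c\to b$ holds exactly when $y_c<y_b$. If the biclique has $j<t$ covering members, we may replace them by the $j$ covering members of $J$ with the smallest right endpoints. These are in $C_i$. ∎

## 5 From Tile Systems to Queries

In this section we prove Theorem 3.1. Fix $\tau=(T,E,E_0,E_1)$.

A *label* $\lambda$ consists of a tile in $T$, a *side* in $\{0,1\}$, and a flag, *leaf* or *inner*. The *control relations* are the binary relations $\mathit{Next}$, $\mathit{Up}$, and $\mathit{Succ}_\lambda$ for each label $\lambda$. Every control atom in our queries comes with the comparison that its first argument is less than its second. Other control tuples do not affect the lineage, and we ignore them.

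The first two *rules* on a set of control tuples are these.

- **(R1)** Each value occurs at most once as a first entry, and at most once as a second entry, in $\mathit{Next}$. The same holds in $\mathit{Up}$, and in all the relations $\mathit{Succ}_\lambda$ taken together.
- **(R2)** There are no tuples $\mathit{Up}(r,q)$ and $\mathit{Succ}_\lambda(p,p')$ with $r\le p<q<p'$.

Under (R1), the relations define partial functions $\mathrm{next}$, $\mathrm{up}$ and $\mathrm{succ}$, and a tuple $\mathit{Succ}_\lambda(p,p')$ gives $p$ the label $\lambda$. Each individual assertion in the remaining rules is required only when all of its terms are defined.

- **(R3)** Exactly one of $p$ and $\mathrm{succ}(p)$ is a leaf. If $p$ is a leaf, then $\mathrm{next}(p)=\mathrm{succ}(\mathrm{succ}(p))$.
- **(R4)** The sides of $p$ and $\mathrm{next}(p)$ differ, and $(\mathrm{tile}(p),\mathrm{tile}(\mathrm{next}(p)))\in E$.
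- **(R5)** If $p$ has side 0, then:
  - $\mathrm{up}(p)<\mathrm{next}(p)$;
  - $(\mathrm{tile}(\mathrm{up}(p)),\mathrm{tile}(p))\in E_0$;
  - $(\mathrm{tile}(\mathrm{up}(p)),\mathrm{tile}(\mathrm{next}(p)))\in E_1$;
  - $\mathrm{next}(\mathrm{up}(p))=\mathrm{up}(\mathrm{next}(\mathrm{next}(p)))$.

A violation is witnessed by at most six tuples, subject to conditions on their labels and comparisons. So "some rule is violated" is a $\mathrm{UCQ}^<$, which we call $\mathit{Bad}_\tau$. Except for (R2), the witnessing tuples are connected through shared values.

Write $\mathit{Link}(p,p')$ if some $\mathit{Succ}_\lambda(p,p')$ is present, some $\mathit{Next}(p,q)$ is present, and, when $\lambda$ has side 0, some $\mathit{Up}(p,r)$ is present. This is a positive existential condition. Using three *data relations* $R,A,B$, define

$$\begin{aligned}\mathit{Chain}={}&\exists p,x\ \big(R(p)\wedge A(p,x)\big)\ \vee\ \exists p,x\ \big(A(p,x)\wedge B(p,x)\big)\\&\vee\ \exists p,p',x\ \big(B(p,x)\wedge \mathit{Link}(p,p')\wedge B(p',x)\big).\end{aligned}$$

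Finally, let

$$Q_\tau=G_3\vee \mathit{Bad}_\tau\vee \mathit{Chain},$$

where $G_3$ ranges over the tuples of all control relations together.

Under (R1), the links form disjoint increasing paths. The next two lemmas relate their lengths to the tile system.

**Lemma 5.1.** If a set of control tuples obeys the rules and has a path of $2^{h+3}$ links, then there is a $\tau$-tree of height $h$.

*Proof.* Let $\Pi$ be the set of first entries of these links. Every element of $\Pi$ has a label and a $\mathrm{next}$ value, and has an $\mathrm{up}$ value if its side is 0. A *row* is a sequence $q_1,\dots,q_r$ in $\Pi$ with $q_{i+1}=\mathrm{next}(q_i)$. By (R3), the leaves in $\Pi$ form a row of length $2^{h+2}$.

In any row the sides alternate, by (R4). Let $i<r$ be an index at which $q_i$ has side 0. By (R5), $q_i<\mathrm{up}(q_i)<q_{i+1}$. By (R2), $\mathrm{up}(q_i)$ cannot lie strictly between consecutive elements of $\Pi$, so it belongs to $\Pi$. Declare $q_i$ and $q_{i+1}$ to be its children.

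By the last assertion of (R5), these parents again form a row. Its length $r'$ is at least $(r-2)/2$, so $r'+2\ge(r+2)/2$. The row obtained after $h$ steps is therefore nonempty.

Take an element of that row and all its descendants. They form a complete binary tree in which every level consists of consecutive entries of a row. Their tiles satisfy $E$ by (R4), and $E_0,E_1$ by (R5). ∎

**Lemma 5.2.** Let $\tau$ be unbounded and let $n=2^{h+1}$. In time $n^{O(1)}$ one can construct $O(n)$ control tuples that obey the rules, have no 3-biclique, and have exactly the links $(p,p+1)$ for $1\le p<n$.

*Proof.* We first find a $\tau$-tree $\theta$ of height $h$. The *profile* of a tree lists the tiles on its leftmost and rightmost branches. Whether two trees can be placed side by side under a given root depends only on their profiles, and so does the resulting profile. Keeping one tree per profile at each height takes time $|T|^{O(h)}n^{O(1)}=n^{O(1)}$.

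Write each integer $1\le p<n$ as $2^j(2i+1)$. Give it the tile $\theta(h-j,i)$ and the side $i\bmod2$, and make it a leaf exactly when $j=0$. Set

$$\mathrm{succ}(p)=p+1,\qquad \mathrm{next}(p)=p+2^{j+1},\qquad \mathrm{up}(p)=p+2^j\ \text{ if $i$ is even}.$$

This is the in-order numbering of the tree. The function $\mathrm{next}$ leads to the next node on the same level, and $\mathrm{up}$ leads from a left child to its parent. Values $n$ and above have no labels. Rules (R1) and (R3)–(R5) follow from the displayed formulas and the definition of a $\tau$-tree. Rule (R2) holds because all values are integers.

Suppose that there is a 3-biclique, and let $c$ be a shortest member. Its length is $2^k$ with $k\ge1$, since an interval of length one has no integer in its interior. All members have length at least $2^k$, so all their endpoints are multiples of $2^{k-1}$. The only such point strictly inside $c$ is its midpoint. Hence the three members on the opposite side all start there or all end there. But at most two intervals of length above one start at any value, and at most two end there. ∎

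### 5.1 Proof of Theorem 3.1(a)

Suppose that there is no $\tau$-tree of height $h$, and put $\ell=2^{h+3}$. By Lemma 5.1, whenever the rules hold, every component of the link graph has at most $\ell$ values. A value on no link is a component by itself.

Run the scanner of Lemma 4.3, with $t=3$, on the control tuples. Accept if it finds a biclique. We extend it to evaluate the other two disjuncts.

**Memory.** Let $\Gamma$ be the undirected multigraph on values whose edges are the control tuples found present so far. The *depth* of a value is its distance in $\Gamma$ from the live set, possibly infinite. Along with the scanner's state, keep the set $M$ of edges of $\Gamma$ that have an endpoint of depth at most $\ell+6$.

A new edge joins two live values, and the live set never grows. So depths never decrease, and $M$ can be updated from its previous contents and the new edge. We accept as soon as a rule is violated. Until then, $\Gamma$ has degree at most six by (R1). By Lemma 4.3(3), $|M|=O(\log^2N)$. Hence $M$ has only $2^{O(\log^3N)}$ possible values.

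**Checking the rules.** Consider the moment when the last tuple of a violation is found present. Its values are live. If the violation is connected, its other tuples are therefore in $M$.

For (R2), suppose that $r\le p<q<p'$. If $\mathit{Succ}_\lambda(p,p')$ is tested last, then $q$ is live by Lemma 4.3(1). If $\mathit{Up}(r,q)$ is tested last, then $p$ is live for the same reason. In both cases the earlier tuple is in $M$. So every violation is detected immediately.

**Checking the chains.** Call a component of the current link graph *finished* if all of its values have depth at least two. A new link $(p,p')$ requires a new tuple with first entry $p$. At that time $p$ is live, and $p'$ is live or already adjacent to $p$. A finished component therefore never gains a link, and it stays finished.

Initially, the finished components are the single values that occur in no control tuple. Any other component becomes finished when the live set shrinks. Just before that, one of its values has depth at most one, so all of them have depth at most $\ell$. The component and its links can thus be determined from $M$ and the scanner's state.

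When a component $Z$ becomes finished, test all data tuples whose first entry is in $Z$. First test and remember the at most $\ell$ tuples $R(p)$. Then, for each $x$ in turn, test the at most $2\ell$ tuples $A(p,x)$ and $B(p,x)$. Accept if they satisfy a term of $\mathit{Chain}$, and otherwise forget them. This takes $O(N)$ nodes, since $\ell$ is constant.

The data tuples in any match of $\mathit{Chain}$ have their first entries in one component. Every component is processed at most once, and all are finished when the scanner ends. Reject if that point is reached without accepting. The resulting program is an FBDD for the lineage, and its states can be enumerated in time $2^{O(\log^3N)}$. ∎

### 5.2 Proof of Theorem 3.1(b)

Let $\mathcal G$ be a bipartite graph with $m$ vertices. Choose a power of two $n$ with $2m\le n<4m$. Name the vertices by integers in $\{1,\dots,n\}$, odd in one class and even in the other. Include the control tuples of Lemma 5.2 with probability one.

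For each vertex $p$, add the tuple $R(p)$. Name the edges by distinct integers. For an edge $x$ with ends $p<q$, add the tuples

$$A(p,x),\ B(p,x),\ B(p+1,x),\ \dots,\ B(q,x),\ A(q,x).$$

Their number $q-p+3$ is even; call it $2s_x$. Place $R(p)$ before this list and $R(q)$ after it. Then $Q_\tau$ is false exactly when no two consecutive tuples in any of the extended lists are both present.

Give the $A$- and $B$-tuples weight one, and all other tuples weight zero. Fix the set $I$ of vertices whose $R$-tuples are present. The tuples of an edge $x$ must then form an independent set in a path, with the following possibilities.

| Ends of $x$ in $I$ | Vertices in the path | Maximum weight | Choices of weight $s_x$ |
|---|---|---|---|
| 0 | $2s_x$ | $s_x$ | $s_x+1$ |
| 1 | $2s_x-1$ | $s_x$ | 1 |
| 2 | $2s_x-2$ | $s_x-1$ | 0 |

So the maximum weight of a model of the negated lineage is $\sigma=\sum_xs_x$. The maximum-weight models project onto exactly the independent sets $I$ of $\mathcal G$.

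**Size.** Take $\mathcal G$ to be a bounded-degree expander with every edge subdivided once. It is bipartite and has treewidth $\Omega(m)$, and the database has $N=O(m^2)$ tuples. Fix the control variables to true. Lemma 2.1(b) and Theorem 2.2(b) give the DNNF lower bound $2^{\Omega(m)}=2^{\Omega(\sqrt N)}$. Lemma 2.1(a) transfers it to DLDDs.

**#P-hardness.** Now let $\mathcal G$ be any bipartite graph. Give $R(p)$ the odds $\gamma_p=\prod_{x\ni p}(s_x+1)$, and give each $A$- and $B$-tuple the odds $\rho=2^{N+1}\prod_p\gamma_p$. These numbers have polynomially many bits. Let $Z$ be $\Pr[\neg Q_\tau]$ multiplied by the product of $1+\text{odds}$ over all data tuples.

Grouping the models by weight writes $Z$ as a polynomial in $\rho$ of degree $\sigma$. Its coefficients are nonnegative integers whose sum is less than $\rho$. By the table, each independent set contributes exactly $\prod_x(s_x+1)$ to the leading coefficient. Therefore

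$$\lfloor Z/\rho^\sigma\rfloor=\#\{\text{independent sets of }\mathcal G\}\cdot\prod_x(s_x+1),$$

and Theorem 2.2(a) completes the proof. ∎

## 6 A Matching Lower Bound for $G_2$

In this section we prove the lower bound in Theorem 3.3. Let $k\ge3$ and $m=2^{3k}$, and identify $\mathbb F_2^{3k}$ with $\{1,\dots,m\}$. A *solution* is a sequence $(z_1,\dots,z_k)$ of pairwise orthogonal vectors. Encode it by variables $Y_{j,z}$, where $Y_{j,z}$ is true exactly when $z_j=z$. Let $\mathrm{Orth}_k$ be the function whose models are these encodings.

Our first lemma uses the rectangle method for DNNFs [5].

**Lemma 6.1.** Every smooth DNNF for $\mathrm{Orth}_k$ has at least $2^{k^2/2-k}$ gates.

*Proof.* For each solution, fix a certificate: a subcircuit that contains the root, both children of each of its AND-gates, and one true child of each of its OR-gates. Descend through it, moving at each AND-gate to a child that mentions at least half of the gate's true variables. Stop at the first gate $g$ that mentions at most $2k/3$ true variables. It mentions more than $k/3$. Let $I$ be the set of their indices $j$.

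If solutions $z$ and $z'$ give the same pair $(g,I)$, exchanging their certificates below $g$ gives another model. So $z_i\perp z'_j$ for all $i\in I$ and $j\notin I$. Over all solutions with this pair, the vectors with indices in $I$ and those with indices outside $I$ therefore span orthogonal subspaces. Their dimensions satisfy $d+d'\le3k$. The number of these solutions is at most

$$2^{d|I|+d'(k-|I|)}\le2^{2k^2}.$$

Choosing the vectors one at a time shows that there are at least $2^{3k^2-k^2/2}$ solutions. There are at most $2^k$ sets $I$, and the bound follows. ∎

**Lemma 6.2.** There is a database with $2^{O(k)}$ weighted tuples such that, after some tuples are fixed to be present, $\mathrm{Orth}_k$ is a projection of the set of maximum-weight models of the negated lineage of $G_2$.

These two lemmas and Lemma 2.1(b) give the lower bound $2^{k^2/2-O(k)}$. Taking $k=\Theta(\log N)$ proves Theorem 3.3.

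### 6.1 Proof of Lemma 6.2

We encode vectors by small shifts of endpoints, in the manner of geometric reductions from grid tiling [15]. Here "biclique" means 2-biclique.

**The network.** We place *junctions* at integer points and connect them by left-to-right *segments*.

For $1\le j\le k$, *wire $j$* has a junction at every odd multiple of $2^{j+1}$ between $0$ and $(\binom k2+2)2^{k+3}$. Its segments connect consecutive junctions.

Number the pairs $i<j$ by $h=1,\dots,\binom k2$. For the $h$-th pair, put

$$p=h2^{k+3}+2^{i+1},\qquad q=h2^{k+3}+2^{k+2}+2^{j+1}.$$

These are junctions of wires $i$ and $j$, and neither is an end of its wire. Connect them by a *bus*, the path $p,p+1,p+3,\dots,q-1,q$. Call $p$ a *fork* and $q$ a *join*. All other junctions are *ordinary*. Different buses occupy disjoint ranges, and all wire junctions are multiples of four.

**The tuples.** Let $\delta=1/(20m)$. A segment $(p,q)$ has a *candidate* interval $(p+z\delta,\ q+z'\delta)$ for each admissible pair $(z,z')$. On the first segment of a bus, the admissible pairs are the orthogonal ones. On every other segment, they are the pairs with $z=z'$.

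Each junction $p$ also has two intervals that are fixed to be present:

$$\alpha_p=(p-0.2,\ p+0.1),\qquad \beta_p=(p-0.1,\ p+0.2).$$

At a fork, extend $\beta_p$ to end at $p+1.5$. At a join, extend $\alpha_p$ to start at $p-1.5$. There are $2^{O(k)}$ tuples in total.

A selection of candidates is *consistent* if it has one candidate per segment and, at each junction $p$, all incident candidates have the same endpoint $p^*$. Each wire then carries one vector, and each bus checks one orthogonality condition. Consistent selections thus correspond bijectively to solutions.

**Claim 1.** *A selection that creates no biclique has at most one candidate per segment. If a selected candidate $a$ enters a junction and a selected candidate $b$ leaves it, then $y_a\le x_b$.*

Two candidates of a segment $(p,q)$ both overlap $\alpha_q$ and $\beta_q$, unless the segment is the last of a bus. In that case both are overlapped by $\alpha_p$ and $\beta_p$. For the second assertion, $x_b<y_a$ at a junction $p$ gives the biclique $\{a,\alpha_p\}\to\{\beta_p,b\}$.

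**Claim 2.** *A consistent selection creates no biclique.*

We successively discard intervals that belong to no biclique.

At an ordinary junction $p$, let $a$ and $b$ be the entering and leaving candidates, where they exist. Only $a$ overlaps $\alpha_p$, and $\alpha_p$ overlaps only $\beta_p$ and $b$. Only $a$ and $\alpha_p$ overlap $\beta_p$, and $\beta_p$ overlaps only $b$. A biclique containing $\alpha_p$ or $\beta_p$ would therefore be $\{a,\alpha_p\}\to\{\beta_p,b\}$. But $a$ does not overlap $b$. Discard the fixed intervals of all ordinary junctions.

At a fork $p$, let $a$ and $b$ be the wire candidates, and let $e$ and $e'$ be the first two bus candidates. The only remaining endpoint strictly inside $e$ is the right endpoint of $\alpha_p$, so we may discard $e$. The argument of the previous paragraph then discards $\alpha_p$.

Now only $a$ overlaps $\beta_p$, and $\beta_p$ overlaps only $b$ and $e'$. Since $p+2$ is not a junction, no remaining interval other than $\beta_p$ overlaps $e'$. So we may discard $\beta_p$. Joins are handled symmetrically.

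Every remaining interval is a candidate whose segment connects consecutive odd multiples of some $2^g$. In a supposed biclique, take a member with the least $g$. The only multiple of $2^g$ strictly between its two junctions is their midpoint. The two members on the opposite side must therefore both enter that junction or both leave it. But each junction has at most one remaining candidate entering it and one leaving it. This proves Claim 2.

**The weights.** Let $\nu$ be the number of segments, and let $W=2m\nu+1$. Write $d^-(p)$ and $d^+(p)$ for the numbers of segments entering and leaving $p$; both are at most two. Give the candidate $(p+z\delta,\ q+z'\delta)$ the weight

$$W+d^+(q)\,z'-d^-(p)\,z.$$

Consider a selection that creates no biclique. If it misses a segment, then by Claim 1 its weight is at most $(\nu-1)(W+2m)<\nu W$. Otherwise its weight is

$$\nu W+\sum(y_a-x_b)/\delta,$$

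where the sum ranges over all junctions and all pairs of an entering candidate $a$ and a leaving candidate $b$. By Claim 1, no summand is positive. All summands vanish exactly when the selection is consistent.

By Claim 2, the maximum-weight models are therefore exactly the consistent selections. Projecting onto the candidates of the first segment of each wire gives $\mathrm{Orth}_k$. ∎

## 7 Discussion

For unions of conjunctive queries with comparisons, decision-DNNF-based model counting has no dichotomy between polynomial and exponential size, and its exponential cases cannot be recognized. Unless #P is computable in quasi-polynomial time, the #P-hard cases cannot be recognized either. That conclusion applies equally to lifted inference, since it concerns the evaluation problem itself.

Our constructions use comparisons, unions and self-joins, and they leave three questions open. Is polynomial-time evaluation a decidable property of $\mathrm{UCQ}^<$ queries? Does hardness remain undecidable for a single conjunctive query with comparisons? Is there a $\mathrm{UCQ}^<$ whose worst-case DLDD size is neither polynomial, nor $N^{\Theta(\log N)}$, nor $2^{N^{\Omega(1)}}$?
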